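# Gradient learning meets hierarchical composition: minimax rates under a smooth unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random forests have been proposed as an aid to neural networks for learning the gradient of a regression function of $p$ variables. This article determines how well derivatives can be learned in the hierarchical composition model. Suppose that component $v$ of a fixed hierarchy has $t_v\le p$ inputs and lies in a sufficiently large Hölder ball of smoothness $\beta_v>s$. Suppose also that the response is sub-exponential, and that the unknown design density is bounded away from zero and has Hölder smoothness $s$. Then the minimax $L_2$ rate for derivatives of order $s\ge1$ is $\max_v n^{-(\beta_v-s)/(2\beta_v+t_v^*)}$, where $t_v^*$ is the largest of $t_v$ and the ratios $t_u/\beta_u$ of the components below $v$. The gradient of a composition can therefore be polynomially harder to learn than the gradient of every one of its components. Penalized ReLU networks, fitted level by level through a forest with balanced leaves, attain the rate up to logarithmic factors, knowing only an upper bound on the smoothness of the components. The design condition is sharp: under any Hölder smoothness below $s$, the rate fails for some hierarchy.

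**Keywords:** gradient learning, hierarchical composition, minimax rates, neural networks, random forests

## 1 Introduction

Many uses of a regression model, including variable importance and sufficient dimension reduction, depend on its gradient. For a $\beta$-smooth function of $p$ variables, Stone (1982) showed that the optimal rate for derivatives of order $s$ is $n^{-(\beta-s)/(2\beta+p)}$. Stone (1985) removed the dependence of the exponent on $p$ for additive models. Mukherjee and Zhou (2006) proposed learning gradients from locally weighted Taylor expansions. Random forests (Breiman, 2001) are a natural source of such local weights (Friedberg et al., 2020). Mondrian forests are minimax optimal for regression over Hölder classes of low order (Mourtada et al., 2020), and Baptista et al. (2024) used them to estimate gradients at a rate that depends on $p$.

For neural networks, the standard account of success in high dimensions is the hierarchical composition model (Bauer & Kohler, 2019; Kohler & Langer, 2021; Schmidt-Hieber, 2020; see also Baraud & Birgé, 2014). If the regression function is composed of functions with $t_v$ inputs and smoothness $\beta_v\ge1$, networks estimate it at nearly the rate $\max_v n^{-\beta_v/(2\beta_v+t_v)}$. A composition is thus as hard to estimate as its hardest component. Less is known about derivatives. Ding et al. (2024) obtained the squared gradient error $n^{-\beta/(p+4\beta)}$, up to logarithms, with $p$ replaced by the number of relevant variables under sparsity. For compositions, the available approach is to convert a prediction rate by an interpolation or stability inequality, as Abraham and Deo (2023) did for inverse problems. The closest precedent for our rate is due to Juditsky et al. (2009). For estimating a two-layer composition itself in the supremum norm, they found an exponent that mixes the parameters of the two layers.

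Qiu et al. (2024) combined the two methods by weighting the loss of a network with a forest kernel. They also proposed a two-stage gradient learner, in which a pilot network is followed by a forest weighted fit, and reported good accuracy with many predictors. Their theory concerns the regression function. This leaves two questions. How far can gradient learning escape the curse of dimensionality, and can a combination of forests and networks reach that limit?

We answer both questions for a fixed hierarchy whose components all have smoothness greater than $s$. Write $u\prec v$ if component $u$ feeds into $v$, directly or indirectly. Under the assumptions of Section 3, which include a design density of smoothness $s$, the minimax rate for derivatives of order $s$ is

$$r_{n,s}=\max_v\, n^{-\frac{\beta_v-s}{2\beta_v+t_v^*}},\qquad t_v^*=\max\Big\{t_v,\ \max_{u\prec v}\frac{t_u}{\beta_u}\Big\}. \tag{1}$$

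The exponent does not involve $p$, but each component inherits a dimension from the components below it. This inheritance has no effect when $s=0$. We attain (1), up to logarithmic factors, by fitting one network for each level of a forest with balanced leaves. We also prove that $s$ is the least Hölder smoothness of an unknown design under which (1) holds for all hierarchies. Neither Stone's rate nor the regression rate for compositions requires any smoothness of the design.

Section 2 introduces the model and the estimator. Section 3 gives the lower and upper bounds and the threshold for the design. Section 4 examines forests and regression estimates used on their own, and Section 5 closes with a discussion. The proofs are in the supplementary material at the end of the article.

## 2 Methods

### 2.1 Notations

We write $\|\cdot\|$ for the $L_2$ norm with respect to Lebesgue measure on $[0,1]^p$, and $\nabla^s f$ for the array of partial derivatives of order $s$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, the norm $\|g\|_{C^\beta}$ is the largest supremum norm of the derivatives of order at most $k$, plus the largest $(\beta-k)$-Hölder constant of those of order $k$. In particular, $C^1$ means bounded and Lipschitz.

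A *hierarchy* $\mathcal H$ is a finite rooted tree. Its internal nodes are called components and its other nodes terminals. Component $v$ has $t_v\ge1$ children and a smoothness $\beta_v>1$. Assign a coordinate of $x$ to each terminal, with repetitions allowed, and a function $g_v:\mathbb R^{t_v}\to\mathbb R$ to each component. Let $h_v$ be the assigned coordinate if $v$ is a terminal. Otherwise let

$$h_v=g_v(h_{c_1},\dots,h_{c_{t_v}}),$$

where $c_1,\dots,c_{t_v}$ are the children of $v$. For $K\ge1$, the class $\mathcal F(\mathcal H,K)$ consists of the root functions on $[0,1]^p$ obtained from all assignments with $\|g_v\|_{C^{\beta_v}}\le K$. Put

$$b=\min_v\beta_v,\qquad \gamma=\max_v t_v/\beta_v .$$

By the chain rule, $\mathcal F(\mathcal H,K)$ is bounded in $C^b$. Formula (1) with $s=0$ gives the known regression rate $r_{n,0}=n^{-1/(2+\gamma)}$.

A *balanced tree* is a nested sequence $\Pi_0=\{[0,1]^p\},\Pi_1,\dots,\Pi_J$ of partitions into boxes, called leaves, such that all side lengths at level $j$ lie in $[2^{-j-2},2^{-j}]$. We take $J=\lceil\frac12\log_2n\rceil$. Such a tree can be grown at random. To obtain $\Pi_j$ from $\Pi_{j-1}$, repeatedly select a side longer than $2^{-j}$ and cut it at a uniform point of its middle half. A *balanced forest* consists of $M\ge1$ balanced trees that are independent of the data.

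Fix an integer $m$. For tree $\tau$, let $P_j^\tau$ be the $L_2$ projection onto the functions that are polynomials of degree less than $m$ on every leaf of level $j$. Set

$$Q_0^\tau=P_0^\tau,\qquad Q_j^\tau=P_j^\tau-P_{j-1}^\tau\quad(1\le j\le J).$$

Thus $Q_j^\tau f$ is the part of $f$ first seen at level $j$. For midpoint cuts this is the multiwavelet decomposition of Alpert (1993). For $m=1$, the average of the $P_j^\tau$ over trees is the forest kernel with each leaf normalized by its volume.

All bounds are stated for sufficiently large $n$. Constants, including those hidden in $\lesssim$, may depend on $\mathcal H,K,p,m,s$ and on the constants $B,L$ of Section 3. They do not depend on $n$ or on the forest.

### 2.2 Neural networks filtered by a forest

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and let $f^*(x)=\mathbb E(Y\mid X=x)$ be bounded by $B$. Fix an integer $s\ge1$. Our target is $\nabla^sf^*$.

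A *dictionary* $\mathcal D$ is a countable set of functions bounded by $2B$ that contains $0$ and carries costs satisfying

$$c(0)=0,\qquad \sum_{f\ne0}e^{-c(f)}\le n^{-s-1}. \tag{2}$$

The *network dictionary* consists of all ReLU multi-layer perceptrons with dyadic rational parameters, with output clipped to $[-2B,2B]$. Describe a network by a prefix code that lists its architecture and the positions and binary digits of its nonzero parameters. The cost of $f\neq0$ is its shortest code length plus $(s+1)\log n$. Kraft's inequality gives (2). This is complexity regularization in the sense of Barron (1991).

Split the sample into blocks $I_0,\dots,I_s$ of nearly equal size, and choose a penalty $\lambda\ge1$.

1. Fit the pilot
$$\hat F_0=\operatorname*{argmin}_{f\in\mathcal D}\sum_{i\in I_0}\{Y_i-f(X_i)\}^2+\lambda c(f), \tag{3}$$
and set $\hat F_0^\tau=\hat F_0$ for every tree.

2. For $k=1,\dots,s$ and each level $j=0,\dots,J$, fit
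$$\hat f_{k,j}=\operatorname*{argmin}_{f\in\mathcal D}\frac1M\sum_{\tau=1}^M\sum_{i\in I_k}\big\{Y_i-\hat F^\tau_{k-1}(X_i)-Q_j^\tau(f-\hat F^\tau_{k-1})(X_i)\big\}^2+\lambda c(f). \tag{4}$$
Then set $\hat F_k^\tau=\sum_{j=0}^JQ_j^\tau\hat f_{k,j}$.

3. Differentiate within the leaves and average:
$$\hat G=\frac1M\sum_{\tau=1}^M\nabla^s\hat F_s^\tau. \tag{5}$$

The minimizers exist because only finitely many functions have cost below any given bound. We call (5) the *forest filtered estimator*. For $s=1$ it has two stages, like the gradient learner of Qiu et al. (2024), but it differs in two ways. The forest acts on the candidate network instead of on pairs of observations, so a leaf need not contain any neighbours. Also, each level chooses a network of its own size.

## 3 Theory

We use the following assumptions, with $L\ge2$ and $B>0$.

(A1) $f^*\in\mathcal F(\mathcal H,K)$, and $b>s$.

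(A2) $X$ has a density $\rho$ on $[0,1]^p$ with $1/L\le\rho\le L$ and $\|\rho\|_{C^s}\le L$.

(A3) $\mathbb E\{\exp(|Y|/B)\mid X\}\le e$.

For gradients, (A2) asks for a Lipschitz density. Assumption (A3) implies $|f^*|\le B$. For suitable $B$, it covers bounded responses and additive Gaussian noise. Let $\mathcal P$ be the set of laws satisfying (A1)–(A3). In the lower bounds, $K_0$ is a constant depending only on $\mathcal H$ and $p$.

### 3.1 Lower bound

**Theorem 1** Assume $b>s$, $K\ge K_0$, and $t_v\le p$ for all $v$. Then

$$\inf_{\tilde G}\sup_{\mathcal P}\mathbb E\|\tilde G-\nabla^sf^*\|^2\gtrsim r_{n,s}^2,$$

where the infimum is over all estimators. The bound holds even if $X$ is known to be uniform.

The inherited dimension comes from functions of the form $\ell^{\beta_v}\sin\{h(x)/\ell\}$. A bump of height $\pi\ell$ in the inner function $h$ reverses the sign of the oscillation. An inner component $u$ can carry about $\ell^{-t_u/\beta_u}$ such bumps. Hence even a univariate outer function can present that many unknown signs.

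### 3.2 Matching upper bound

The obstacle to an upper bound is that the components are not identifiable. Two very different representations can give nearly the same function, so we cannot estimate the components and apply the chain rule. We instead bound the complexity of the class at each level of the forest.

For $N\ge1$, call $\tilde f$ an *$N$-approximant* of $f$ if the two have representations with the same hierarchy and terminal assignments, and their components satisfy

$$\|g_v\|_{C^{\beta_v}}+\|\tilde g_v\|_{C^{\beta_v}}\lesssim1,\qquad\|g_v-\tilde g_v\|_\infty\lesssim N^{-\beta_v/t_v}.$$

Such an approximant can be specified with $O(N)$ bits. Put

$$\delta=N^{-1/\gamma},\qquad\sigma_v=N^{-1/t_v^*},\qquad\Delta_v=\min(\sigma_v,\delta),$$

$$\Psi(\ell,N)=\ell^b\delta+\sum_v\min\big\{\sigma_v^{\beta_v}+\ell^{\beta_v-1}\Delta_v,\ \ \ell^{\beta_v}+\ell^b\sigma_v^{\beta_v-1}\big\}. \tag{6}$$

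**Lemma 1** Let $m\ge\max_v\beta_v$, and let $\tilde f$ be an $N$-approximant of $f$. Then $\|f-\tilde f\|_\infty\lesssim\delta$. Moreover, if $\ell\le1$ and $A\subset[0,1]^p$ is a box with sides at most $2\ell$, there is a polynomial $q$ of degree less than $m$ such that

$$\sup_A|f-\tilde f-q|\lesssim\Psi(\ell,N).$$

The first bound is the one used in regression theory. The second shows that, on a small leaf, the error can be much smaller once a polynomial is removed, and $Q_j^\tau$ removes that polynomial. The proof linearizes the components around their local polynomial parts, in the spirit of Bony (1981) and Juditsky et al. (2009). Choosing $N$ separately at each level gives the next result.

**Theorem 2** Assume $b>s$ and $m\ge\max_v\beta_v$. There are a dictionary, constructed from $\mathcal H$ and $K$, and a constant $\lambda$ such that for every balanced forest the estimator (5) satisfies

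$$\sup_{\mathcal P}\mathbb E\|\hat G-\nabla^sf^*\|^2\lesssim r_{n,s}^2.$$

**Corollary 1** Under the conditions of Theorem 1, the minimax risk over $\mathcal P$ is of exact order $r_{n,s}^2$.

If $\beta_u\le\beta_v$ whenever $u\prec v$, then (1) is simply the slowest of Stone's rates for the components. The new rate can appear when a rough component sits above a smoother one with many inputs. Table 1 gives an example.

**Table 1.** Exponents $a$ in the gradient rate $n^{-a}$ for $f^*=g\circ h$, with $g\in C^{3/2}(\mathbb R)$, $h\in C^4(\mathbb R^{12})$ and $p=12$

| Problem or method | Exponent |
|---|---|
| Gradient of $h$, if $h$ were observed directly with noise | $3/20$ |
| Derivative of $g$, if $g$ were observed directly with noise | $1/8$ |
| **Gradient of $g\circ h$, minimax rate** | $\mathbf{1/12}$ |
| Best guarantee from regression accuracy alone (Section 4.2) | $1/15$ |
| Limit for estimators linear in the responses (Section 4.1) | $1/30$ |

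### 3.3 Adaptation by neural networks

The dictionary of Theorem 2 requires knowledge of the hierarchy. The network dictionary does not.

**Theorem 3** Assume $b>s$ and $m\ge\max_v\beta_v$. Use the network dictionary and any balanced forest. Take $\lambda=C_0$ if $s=1$ and $\lambda=C_0\log^2n$ if $s\ge2$, where $C_0$ is a sufficiently large constant depending only on $B,L,p,m,s$. Then

$$\sup_{\mathcal P}\mathbb E\|\hat G-\nabla^sf^*\|^2\lesssim\begin{cases}r_{n,1}^2\log^3n,&s=1,\\ r_{n,s}^2\log^5n,&s\ge2.\end{cases}$$

The same estimator thus serves every hierarchy with smoothness indices in $(s,m]$. No derivative of a ReLU network is taken. The networks exploit the composition, and the forest performs the differentiation.

### 3.4 The role of the design

A nonconstant density mixes the levels of the forest, so that errors at coarse levels enter the fine ones. Differentiation then magnifies them. The $s$ rounds in (4) control this effect under (A2). With less smoothness, no estimator can do so in general.

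**Theorem 4** Let $s\ge1$ and $0<\kappa<s$. Let $\mathcal P_\kappa$ be defined as $\mathcal P$, with $C^\kappa$ in place of $C^s$ in (A2). There are a dimension $p$, a hierarchy with $b>s$ and all $t_v\le p$, and $\theta>0$ such that, for $K\ge K_0$,

$$\inf_{\tilde G}\sup_{\mathcal P_\kappa}\mathbb E\|\tilde G-\nabla^sf^*\|^2\gtrsim n^\theta r_{n,s}^2.$$

Together with Corollary 1, this shows that (1) is the minimax rate for all such hierarchies exactly when the design has Hölder smoothness at least $s$. The proof perturbs the design and the regression function together, a device from semiparametric lower bounds (Robins et al., 2009). Aronow and Lopatto (2026) showed that a rough design also affects the rate for variance estimation.

## 4 More extensions

### 4.1 Forests without networks

Call an estimator *linear* if it equals $\sum_iY_iW_i$, where the functions $W_i$ depend only on the predictors and on independent randomization. Gradient estimators based on Mondrian forests or local polynomial smoothing are linear when their tuning does not use the responses. Let $p_v$ be the smaller of $p$ and the number of terminals below $v$.

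**Proposition 1** Under the conditions of Theorem 1, every linear estimator $\tilde G$ satisfies

$$\sup_{\mathcal P}\mathbb E\|\tilde G-\nabla^sf^*\|^2\gtrsim\max_v\,n^{-\frac{2(\beta_v-s)}{2\beta_v+p_v}}.$$

When the hierarchy has at least $p$ terminals, these estimators suffer from the ambient dimension. Giordano et al. (2022) proved a related limitation for regression.

### 4.2 Differentiating a regression estimate

Interpolation between $L_2$ and $C^b$ turns the regression rate $r_{n,0}$ into the derivative rate $r_{n,0}^{1-s/b}$. Regression accuracy alone guarantees nothing better.

**Proposition 2** Under the conditions of Theorem 1, every map $S$ from functions to arrays of functions satisfies

$$\sup\big\{\|S(F)-\nabla^sf\|:\ f,F\in\mathcal F(\mathcal H,K),\ \|F-f\|\le r_{n,0}\big\}\gtrsim r_{n,0}^{1-s/b}.$$

The right-hand side is polynomially larger than $r_{n,s}$ unless some component has both $\beta_v=b$ and $t_v/\beta_v=\gamma$.

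### 4.3 Known design

If $\rho$ is known, divide the $i$th squared residual in (3) and (4) by $\rho(X_i)$. Theorems 2 and 3 then hold with (A2) weakened to $1/L\le\rho\le L$; see the remark after Lemma 4. The loss in Theorem 4 therefore requires a design that is both rough and unknown.

## 5 Discussion

Hierarchical composition allows derivatives to be learned at a rate whose exponent is free of the ambient dimension. Two features of the regression theory do not carry over. The hardest component no longer determines the rate, and the smoothness of an unknown design matters.

Our results concern global minimizers, and we make no claim about computing them efficiently. The constants depend on $p$ and on the hierarchy. The upper bounds use balanced trees, so they do not cover unmodified Mondrian trees, Breiman's trees, or the original gradient learners of Qiu et al. (2024). The exact rate when the design has smoothness below $s$ remains open.

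## Supplementary material

### S.1 Proof of Lemma 1

Let $Z_v$ and $\tilde Z_v$ be the vectors of inputs of $v$ in the two representations. All components are Lipschitz. By induction from the terminals, $Z_v$ and $\tilde Z_v$ are bounded and Lipschitz on the cube, and

$$\|h_v-\tilde h_v\|_\infty\lesssim\max_{u\preceq v}N^{-\beta_u/t_u}.$$

This proves the first claim. By the definitions of $t_v^*$ and $\gamma$, we also have

$$\|Z_v-\tilde Z_v\|_\infty\lesssim\Delta_v,\qquad\|g_v-\tilde g_v\|_\infty\lesssim\sigma_v^{\beta_v},\qquad\|\nabla g_v-\nabla\tilde g_v\|_\infty\lesssim\sigma_v^{\beta_v-1}. \tag{7}$$

For the last bound, the Taylor polynomial of $g_v-\tilde g_v$ at any point is $O(\sigma_v^{\beta_v})$ on the ball of radius $\sigma_v$ around that point. Its linear coefficients are therefore $O(\sigma_v^{\beta_v-1})$.

*Step 1: local polynomials.* Fix $x_0\in A$. All bounds below hold uniformly on $A$. Let $T_v$ be the Taylor polynomial of $g_v$ at $Z_v(x_0)$, of degree $\lceil\beta_v\rceil-1$. Within distance $O(\ell)$ of that point,

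$$|g_v-T_v|\lesssim\ell^{\beta_v},\qquad|\nabla g_v-\nabla T_v|\lesssim\ell^{\beta_v-1}. \tag{8}$$

Call $v$ *resolved* if $\sigma_v\le\ell$. For resolved $v$, set $\tilde T_v=T_v$. Otherwise let $\tilde T_v$ be the Taylor polynomial of $\tilde g_v$ at $\tilde Z_v(x_0)$.

Let $\psi_v$ be the minimum in (6). For resolved $v$, its first entry is at most $2\ell^{\beta_v}$, and hence at most $2\psi_v$. For unresolved $v$, its second entry is at most $2\sigma_v^{\beta_v}$, and hence at most $2\psi_v$.

Put $R_v=(g_v-T_v)(Z_v)$ and $\tilde R_v=(\tilde g_v-\tilde T_v)(\tilde Z_v)$. If $v$ is resolved, both $Z_v$ and $\tilde Z_v$ lie within $O(\ell)$ of $Z_v(x_0)$. Then (7) and (8) give

$$|R_v-\tilde R_v|\lesssim\ell^{\beta_v-1}\Delta_v+\sigma_v^{\beta_v}.$$

If $v$ is unresolved, both remainders are $O(\ell^{\beta_v})$. In either case,

$$|R_v|+|\tilde R_v|\lesssim\ell^{\beta_v},\qquad|R_v-\tilde R_v|\lesssim\psi_v. \tag{9}$$

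*Step 2: propagation.* Let $q_v$ be the polynomial obtained from $h_v$ by replacing every $g_u$ by $T_u$. Define $\tilde q_v$ in the same way from the $\tilde T_u$. These polynomials have bounded degrees and coefficients. Let $e_v=h_v-q_v$, which vanishes at terminals, and let $E_v$ be the vector of the $e_c$ over the children of $v$. Then

$$e_v=R_v+T_v(Z_v)-T_v(Z_v-E_v),$$

and the same identity holds with tildes. Induction gives $|e_v|+|\tilde e_v|\lesssim\ell^b$. Replacing $\tilde E_v$ by $E_v$ in the second identity and subtracting yields

$$e_v-\tilde e_v=R_v-\tilde R_v+O(|E_v-\tilde E_v|)+\int_0^1\big\{\nabla T_v(Z_v-yE_v)-\nabla\tilde T_v(\tilde Z_v-yE_v)\big\}^\top E_v\,dy.$$

If $v$ is resolved, the expression in braces is $O(\Delta_v)=O(\delta)$, because $\tilde T_v=T_v$. If $v$ is unresolved, each argument lies within $O(\ell)$ of the corresponding expansion point. By (7) and (8), the expression is then bounded by a constant times

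$$\ell^{\beta_v-1}+\Delta_v^{\min(\beta_v-1,1)}+\sigma_v^{\beta_v-1}\lesssim\sigma_v^{\beta_v-1}+\delta.$$

Using $|E_v|\lesssim\ell^b$ and (9), we obtain in both cases

$$|e_v-\tilde e_v|\lesssim|E_v-\tilde E_v|+\psi_v+\ell^b\delta.$$

Induction up to the root $o$ gives $|f-\tilde f-(q_o-\tilde q_o)|\lesssim\Psi(\ell,N)$.

*Step 3: reducing the degree.* If all components are resolved, then $q_o=\tilde q_o$ and we take $q=0$. Otherwise some $v$ is unresolved, and $\Psi(\ell,N)\ge\ell^{\beta_v}\ge\ell^m$. In that case, take $q$ to be the Taylor polynomial of $q_o-\tilde q_o$ at $x_0$ of degree $m-1$. This adds an error $O(\ell^m)$. ∎

### S.2 Choosing the size at each level

**Lemma 2** Let $1\le k\le s$, $r=r_{n,k}$ and $\ell_*=r^{1/(b-k)}$. There are numbers $N(\ell)\in[\ell_*^{-1/2},n]$ such that

$$\sum_{\ell=2^{-j}\in[\ell_*,1]}\ell^{-k}\Big\{\Psi(\ell,N(\ell))+\sqrt{N(\ell)/n}\Big\}\lesssim r.$$

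*Proof.* Put $\ell_v=r^{1/(\beta_v-k)}$, so that $r\ell_v^k=\ell_v^{\beta_v}$ and $\ell_*=\min_v\ell_v$. These numbers are fixed negative powers of $n$. The letter $\theta$ denotes a constant in $(0,1]$ that may decrease from line to line.

First evaluate $\delta$, $\sigma_v$ and $\Delta_v$ at $N_0(\ell)=nr^2\ell^{2k}$. By (1), $\ell_v\ge n^{-1/(2\beta_v+t_v^*)}$. Hence $N_0(\ell_v)=n\ell_v^{2\beta_v}\ge\ell_v^{-t_v^*}$. We use three facts.

(a) For $\ell\ge\ell_v$, we have $\sigma_v\le\ell_v$.

(b) On $[\ell_*,1]$, we have $\ell_*^{-1}\le N_0\le n$, and so $\sigma_v,\delta\le n^{-\theta}$.

(c) At $\ell=1$, we have $\delta\le(nr_{n,0}^2)^{-1/\gamma}=r_{n,0}\le rn^{-\theta}$.

Divide each term of (6) by $r\ell^k$. For fixed $n$, each quotient is a constant times a power of $\ell$. Two such functions can be compared on an interval by comparing them at its endpoints.

- The quotient for $\ell^b\delta$ is at most $n^{-\theta}$ at $\ell_*$ by (b), and at $1$ by (c). It is therefore at most $n^{-\theta}$ throughout.
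- On $[\ell_*,\ell_v]$, use the second entry of the minimum. The quotient for $\ell^{\beta_v}$ equals $(\ell/\ell_v)^{\beta_v-k}$. The quotient for $\ell^b\sigma_v^{\beta_v-1}$ equals $\sigma_v^{\beta_v-1}$ at $\ell_*$, and is at most $\ell_v^{b-1}$ at $\ell_v$ by (a). So it is at most $n^{-\theta}$.
- On $[\ell_v,1]$, use the first entry. The quotient for $\sigma_v^{\beta_v}$ is at most $(\ell_v/\ell)^k$ by (a). The quotient for $\ell^{\beta_v-1}\Delta_v$ is at most $1$ at $\ell_v$ by (a), and at most $n^{-\theta}$ at $1$ by (c). So it is at most $(\ell_v/\ell)^\theta$.

Let $\zeta(\ell)=\max_v\min(\ell/\ell_v,\ell_v/\ell)$, which lies in $[\ell_*,1]$. Since $\ell_*$ is a power of $n$, these bounds give

$$\Psi(\ell,N_0)\lesssim r\ell^k\zeta^\theta.$$

Now take $N=N_0\zeta^{\theta/(2m)}$, which lies in the stated range. Every exponent of $1/N$ in (6) is at most $m$. Therefore

$$\Psi(\ell,N)\lesssim r\ell^k\zeta^{\theta/2},\qquad\sqrt{N/n}=r\ell^k\zeta^{\theta/(4m)}.$$

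The sum of a positive power of $\zeta$ over dyadic $\ell$ is bounded by finitely many geometric series. ∎

### S.3 Fitting one level

Condition on the forest. We work with tuples $w=(w^1,\dots,w^M)$ of functions, with norm $\|w\|^2=M^{-1}\sum_\tau\|w^\tau\|^2$. An ordinary function is identified with a constant tuple. The operators $P_j$ and $Q_j$ act tree by tree, and derivatives are taken within leaves. Put $Q_{J+1}=I-P_J$. Then $Q_0,\dots,Q_{J+1}$ are mutually orthogonal projections with sum $I$. Define

$$\|w\|_{(k)}=\sum_{j=0}^{J+1}2^{jk}\|Q_jw\|.$$

Rescale each leaf to the unit cube and use the equivalence of norms on polynomials. Together with Taylor's theorem, this gives, for $j\le J$ and $0\le l\le s$,

$$\|P_jw\|_\infty\lesssim\|w\|_\infty,\qquad\|\nabla^lQ_jw\|\lesssim2^{jl}\|Q_jw\|,\qquad\|\nabla^l(f-P_jf)\|_\infty\lesssim2^{-j(b-l)}\|f\|_{C^b}. \tag{10}$$

The constant in the first bound depends only on $p$ and $m$.

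The next lemma shows that the mixing of levels by the density is controlled by a norm of one order lower.

**Lemma 3** Under (A2), for $1\le k\le s$ and $0\le j\le J$,

$$\|Q_j\{\rho(I-Q_j)w\}\|\lesssim2^{-jk}\|w\|_{(k-1)}.$$

*Proof.* On each leaf of level $j-1$, or on the whole cube if $j=0$, let $\bar\rho$ equal the value of $\rho$ at the centre. Then $|\rho-\bar\rho|\lesssim2^{-j}$, and multiplication by $\bar\rho$ commutes with $Q_j$. Hence, for $i\ne j$ and $w_i=Q_iw$,

$$Q_j(\rho w_i)=Q_j\{(\rho-\bar\rho)w_i\}.$$

For $i>j$, the norm of this function is at most a constant times $2^{-j}\|w_i\|\le2^{-jk}2^{i(k-1)}\|w_i\|$.

For $i<j$, the function $w_i$ is a polynomial on each leaf of level $j-1$. The projection $Q_j$ annihilates polynomials of degree less than $k$ on these leaves. Applying the Poincaré inequality $k$ times on each leaf, and then Leibniz's rule and (10), we get

$$\begin{aligned}\|Q_j(\rho w_i)\|&\lesssim2^{-jk}\|\nabla^k\{(\rho-\bar\rho)w_i\}\|\\&\lesssim2^{-jk}\Big(2^{-j}\|\nabla^kw_i\|+\sum_{l<k}\|\nabla^lw_i\|\Big)\lesssim2^{-jk}2^{i(k-1)}\|w_i\|.\end{aligned}$$

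Summing over $i\ne j$ proves the lemma. ∎

**Lemma 4** Let $F$ be a fixed tuple with $\|F\|_\infty\le U$, where $U\ge1$. Let $Q$ be $I$ or one of $Q_0,\dots,Q_J$. Let $\hat f$ minimize the criterion (4) with $F$ and $Q$ in place of $\hat F_{k-1}$ and $Q_j$. Suppose $\lambda\ge C_1U^2$, where $C_1$ is sufficiently large and depends only on $B,L,p,m,s$. Then

$$\mathbb E\|Q(\hat f-f^*)\|^2\lesssim\inf_{f\in\mathcal D}\Big\{\|Q(f-f^*)\|^2+\frac{\lambda c(f)}n\Big\}+\eta^2+n^{-s-1},$$

where $\eta=\|Q\{\rho(I-Q)(f^*-F)\}\|$.

*Proof.* Constants in this proof depend only on $B,L,p,m,s$. Write $u_f=Q(f-f^*)$, $w=(I-Q)(f^*-F)$ and $\xi=Y-f^*(X)$. The residual for tree $\tau$ is $\xi+w^\tau(X)-u_f^\tau(X)$.

Fix $f_0\in\mathcal D$ and put $d_f=\|u_f-u_{f_0}\|$. The loss of $f$ minus that of $f_0$ at one observation is

$$D_f=\frac1M\sum_\tau(u_{f_0}^\tau-u_f^\tau)(X)\,\big\{2\xi+(2w^\tau-u_f^\tau-u_{f_0}^\tau)(X)\big\}.$$

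Since $u_f-u_{f_0}$ lies in the range of $Q$,

$$\mathbb ED_f\ge L^{-1}\|u_f\|^2-L\|u_{f_0}\|^2-2\eta d_f. \tag{11}$$

By (10), $\|u_f\|_\infty\le C$ and $\|w\|_\infty\le CU$. Assumption (A3) and Jensen's inequality give $\mathbb E|D_f|^l\le l!\,(CU)^ld_f^2$ for all integers $l\ge2$. By Bernstein's inequality, the block average $\bar D_f$ therefore satisfies

$$\bar D_f\ge\mathbb ED_f-CU\big(d_f\sqrt{x/n}+x/n\big) \tag{12}$$

with probability at least $1-e^{-x}$. Take $x=c(f)+c(f_0)$. By (2), inequality (12) then holds for all $f\ne f_0$ outside an event of probability at most $2n^{-s-1}$.

Let $n'$ be the block size. The definition of $\hat f$ gives $n'\bar D_{\hat f}\le\lambda\{c(f_0)-c(\hat f)\}$. Also,

$$2\eta d_f+CUd_f\sqrt{x/n}\le\frac{d_f^2}{4L}+C\eta^2+\frac{CU^2x}n,\qquad d_f^2\le2\|u_f\|^2+2\|u_{f_0}\|^2.$$

If $\hat f\ne f_0$, combining these with (11) and (12) yields

$$\frac{\|u_{\hat f}\|^2}{2L}\le C\|u_{f_0}\|^2+C\eta^2+\frac{CU^2\{c(\hat f)+c(f_0)\}}n+\frac{\lambda\{c(f_0)-c(\hat f)\}}{n'}.$$

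For large $C_1$, the coefficient of $c(\hat f)$ is nonpositive. The case $\hat f=f_0$ is trivial. On the exceptional event, use $\|u_{\hat f}\|\le3B$. ∎

*Remark.* If the squared residuals are divided by $\rho(X_i)$, then $\mathbb ED_f=\|u_f\|^2-\|u_{f_0}\|^2$ and the moment bound remains valid. The lemma then holds with $\eta=0$. Lemma 3, which is the only place where smoothness of $\rho$ is used, is no longer needed. This justifies Section 4.3.

### S.4 Proofs of Theorems 2 and 3

Consider the following property of a dictionary, with $\Lambda\ge1$.

(D) For every $f^*$ arising in $\mathcal P$ and every $N\in[\log n,n]$, some $f\in\mathcal D$ with $c(f)\lesssim\Lambda N$ lies within $1/n$, in supremum norm, of an $N$-approximant of $f^*$.

Suppose that (D) holds, that $\hat F_0,\dots,\hat F_{s-1}$ are bounded by $U\ge1$, and that $\lambda\ge C_1U^2$. We claim that

$$\mathbb E\|\hat G-\nabla^sf^*\|^2\lesssim\lambda\Lambda\,r_{n,s}^2. \tag{13}$$

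Let $a_k=\{\mathbb E\|\hat F_k-f^*\|_{(k)}^2\}^{1/2}$. Apply Lemma 4 with $Q=I$, property (D) with $N=nr_{n,0}^2$, and the first part of Lemma 1. This gives $a_0\lesssim J\sqrt{\lambda\Lambda}\,r_{n,0}$.

For $k\ge1$, condition on the earlier blocks and apply Lemma 4 at each level $j\le J$. Note that $Q_j\hat F_k=Q_j\hat f_{k,j}$. Put $\ell=2^{-j}$, and take $\ell_*$ and $N(\ell)$ from Lemma 2.

If $\ell\ge\ell_*$, use the candidate $f$ supplied by (D) for $N=N(\ell)$. For $j\ge1$, the leaves of level $j-1$ have sides at most $2\ell$, and $Q_j$ annihilates polynomials of degree less than $m$ on them. Lemma 1 gives

$$\|Q_j(f-f^*)\|\lesssim\Psi(\ell,N)+1/n.$$

This also holds for $j=0$, since $\delta\le\Psi(1,N)$. By Lemma 2 and Minkowski's inequality, the infima in Lemma 4 at these levels contribute $O(\sqrt{\lambda\Lambda}\,r_{n,k})$ to $a_k$.

If $\ell<\ell_*$, use the candidate $f=0$. By (10), these infima contribute at most a constant times

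$$\sum_{2^{-j}<\ell_*}2^{-j(b-k)}\lesssim r_{n,k}.$$

The term $j=J+1$ contributes $O(2^{-J(b-k)})$. The remainders $n^{-s-1}$ contribute $O(2^{Jk}n^{-(s+1)/2})=O(n^{-1/2})$. Both are $O(r_{n,k})$. By Lemma 3, the term $\eta$ contributes $O(a_{k-1})$ at each level. Altogether,

$$a_k\lesssim\sqrt{\lambda\Lambda}\,r_{n,k}+Ja_{k-1}.$$

The ratio $r_{n,k-1}/r_{n,k}$ is a negative power of $n$, and $J\lesssim\log n$. Hence $a_s\lesssim\sqrt{\lambda\Lambda}\,r_{n,s}$. Finally, Jensen's inequality over the trees and (10) give

$$\|\hat G-\nabla^sf^*\|\lesssim\|\hat F_s-f^*\|_{(s)}+2^{-J(b-s)}.$$

This proves (13).

It remains to check the hypotheses for the two dictionaries. Multiply each $g_v$ by a fixed smooth function that equals one on $[-K,K]^{t_v}$ and vanishes outside $[-2K,2K]^{t_v}$. This leaves $f^*$ unchanged on the cube and keeps the Hölder norms bounded.

*Proof of Theorem 2.* A bounded subset of $C^\beta$ on a cube in $\mathbb R^t$ has an $\epsilon$-net in supremum norm with logarithmic size $O(\epsilon^{-t/\beta})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). The net can be taken inside the set.

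For each power of two $N\le2n$, take such nets of the truncated components, with radii $N^{-\beta_v/t_v}$. Form all their compositions under all terminal assignments. There are at most $e^{CN}$ of them. Keep those bounded by $2B$ and give them cost $CN+(s+2)\log n$, using the least cost in case of repetition. Add $0$ with cost zero.

Then (2) holds. Property (D) holds with $\Lambda=1$, since approximants with $N\ge\log n$ converge uniformly to $f^*$ and so are kept. The dictionary is bounded in $C^b$, so (10) gives $\|\hat F_k\|_\infty\lesssim\sum_j2^{-jb}\lesssim1$. Thus (13) applies with constant $\lambda$. ∎

*Proof of Theorem 3.* The pilot is bounded by $2B$, and by (10) the later $\hat F_k$ are bounded by $C(B,p,m)\log n$. The stated choices of $\lambda$ are therefore admissible. It suffices to prove (D) with $\Lambda=\log^3n$.

Consider a truncated component $g$ with parameters $(\beta,t)$, and put $\sigma=N^{-1/t}$. Let $\phi$ be the tensor product cardinal B-spline of degree $m$, whose integer translates sum to one. Define

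$$\tilde g(z)=\sum_{a\in\mathbb Z^t}\phi(z/\sigma-a)\,T_a(z),$$

where $T_a$ is the Taylor polynomial of $g$ at $\sigma a$, of degree $\lceil\beta\rceil-1$. Only $O(N)$ terms are nonzero. As a function of $z/\sigma$, each $\phi(z/\sigma-a)(g-T_a)(z)$ has $C^\beta$ norm $O(\sigma^\beta)$, and the supports have bounded overlap. Hence $\|g-\tilde g\|_\infty\lesssim\sigma^\beta$ and $\|\tilde g\|_{C^\beta}\lesssim1$. Composing these functions gives an $N$-approximant $\tilde f$.

A univariate B-spline is a fixed linear combination of functions $(y-i)_+^m$. So $\tilde f$ is computed by a circuit of bounded depth with $O(N)$ wires, whose gates are affine maps, ReLUs and products of two numbers. All coefficients and intermediate values are bounded by a power of $n$.

A ReLU network of depth $O(l)$, with bounded width and parameters, approximates $xy$ on $[0,1]^2$ within $2^{-l}$ (Schmidt-Hieber, 2020; Yarotsky, 2017). Replace each product gate by an affinely rescaled copy of this network with $l=O(\log n)$. Carry the other values forward using $y=y_+-(-y)_+$. Since the circuit has bounded depth, errors are magnified by at most a power of $n$. We thus obtain a network within $1/(2n)$ of $\tilde f$. It has depth $O(\log n)$ and $O(N\log n)$ nonzero parameters, each bounded by a power of $n$.

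Changing these parameters by at most $\epsilon\le1$ changes the output by at most $\epsilon\exp(C\log^2n)$. We may therefore round each to $O(\log^2n)$ binary digits at a further error of $1/(2n)$. The resulting code length is $O(N\log^3n)$. Clipping has no effect for large $n$, because $|f^*|\le B$. ∎

### S.5 Proof of Theorem 1

In all the lower bounds, $Y\in\{-B,B\}$ has conditional mean $f(X)$, with $|f|\le B/2$ for large $n$. Then (A3) holds. For uniform $X$, the Kullback–Leibler divergence between the samples generated by $f$ and $f'$ is $O(n\|f-f'\|^2)$.

The components constructed below have Hölder norms bounded independently of $n$, and we take $K_0$ to exceed these bounds. We also take $K_0$ large enough that each component can agree on $[-2,2]^{t_v}$ with any linear form whose coefficients lie in $[0,1]$. In particular, unused components can pass an input upward unchanged.

Fix $v$. Divide $[0,1]^t$ into cubes of side $\sigma$, where $t\le p$ and the integer $1/\sigma$ are chosen below. On cube $a$, let $\phi_a$ be a rescaled copy of a fixed smooth bump. It is supported inside that cube and equals one on its *core*, the concentric cube of side $\sigma/2$. For $\omega\in\{0,1\}^{\sigma^{-t}}$, define a function of $x_1,\dots,x_t$ as follows.

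If $t_v^*=t_v$, take $t=t_v$, $\ell=\sigma$ and

$$f_\omega(x)=\ell^{\beta_v}\sin(x_1/\ell)\sum_a(-1)^{\omega_a}\phi_a(x).$$

This function can be placed at component $v$.

Otherwise $t_v^*=t_u/\beta_u$ for some $u\prec v$. Take $t=t_u$, $\ell=\sigma^{\beta_u}$ and

$$f_\omega(x)=\ell^{\beta_v}\sin\{h_\omega(x)/\ell\},\qquad h_\omega(x)=x_1+\pi\ell\sum_a\omega_a\phi_a(x).$$

Place $h_\omega$, smoothly truncated outside the cube, at $u$. Place $z\mapsto\ell^{\beta_v}\sin(z/\ell)$ at $v$. Both have bounded Hölder norms of the required order.

In either case $\ell\le\sigma$ and $\sigma^t=\ell^{t_v^*}$. On core $a$,

$$f_\omega(x)=(-1)^{\omega_a}\ell^{\beta_v}\sin(x_1/\ell).$$

The two possible restrictions of $\partial_1^sf_\omega$ to that core therefore have squared $L_2$ distance at least $c\,\sigma^t\ell^{2(\beta_v-s)}$.

Changing $\omega_a$ alters $f_\omega$ only on cube $a$, so the corresponding divergence is $O(n\ell^{2\beta_v+t_v^*})$. Choose $\sigma$ so that $\ell\asymp n^{-1/(2\beta_v+t_v^*)}$, which makes this divergence bounded. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ then has worst-case expected Hamming error at least $c\,\sigma^{-t}$. Estimate each $\omega_a$ by whichever restriction is closer to the corresponding entry of $\tilde G$. This shows that the risk of $\tilde G$ is at least $c\,\ell^{2(\beta_v-s)}$. Maximizing over $v$ completes the proof. ∎

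### S.6 Proof of Theorem 4

Put $\beta=s+1$. Choose an integer $t\ge2$, and then $b\in(s,\beta)$, such that

$$\frac{2\beta}{t(s-\kappa)}<\frac1{2\beta+1},\qquad\frac{b-s}{2b+1}<\frac1{2\beta+t}. \tag{14}$$

Let the root have smoothness $\beta$ and two children. One child has smoothness $b$ and one terminal. The other has smoothness $\beta$ and $t$ terminals. Take $p=t+1$ and write $x=(x_1,z)$. By the second inequality in (14),

$$r_{n,s}=n^{-(b-s)/(2b+1)}.$$

Let $\phi$ be smooth and compactly supported, with $\sum_{a\in\mathbb Z^t}\phi^2(z-a)=1$. For independent uniform signs $\omega_a$ and $h=c_1n^{-2/t}$, put

$$\xi_\omega(z)=\sum_a\omega_a\phi(z/h-a).$$

At every $z$, this has mean zero and variance one. Choose $\ell$ with $1/\ell$ an integer and $\ell^{b-\kappa}\asymp h^\beta$. Then $\ell\le h$ for large $n$. With $\psi(x_1)=\sin(2\pi x_1/\ell)$, define

$$\rho_\omega(x)=1+c_2\ell^\kappa\psi(x_1)\xi_\omega(z),\qquad f_\omega(x)=h^\beta\xi_\omega(z),\qquad\bar f(x)=c_2\ell^\kappa h^\beta\psi(x_1).$$

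Since $\psi$ integrates to zero, $\rho_\omega$ is a density whose $z$-marginal is uniform. For small $c_2$, each pair $(\rho_\omega,f_\omega)$ defines a law in $\mathcal P_\kappa$. So does the pair $(1,\bar f)$, because $\ell^\kappa h^\beta\asymp\ell^b$.

With respect to Lebesgue measure times the uniform law on $\{-B,B\}$, one observation has density $\rho(x)\{1+yf(x)/B^2\}$. By construction,

$$\mathbb E_\omega\big[\rho_\omega(x)\{1+yf_\omega(x)/B^2\}\big]=1+y\bar f(x)/B^2. \tag{15}$$

Let $\mathcal E$ be the event that the $z$-coordinates of the observations are pairwise more than $Ch$ apart, where $C$ exceeds the diameter of the support of $\phi$. For small $c_1$, its probability under each of these laws is at least $1-C'n^2h^t\ge1/2$.

At a sample point in $\mathcal E$, the values $\xi_\omega(z_i)$ involve disjoint sets of signs and are therefore independent. By (15), the mixture of the sample densities over $\omega$ equals the sample density under $(1,\bar f)$ on $\mathcal E$. The two laws thus have total variation distance at most $1/2$.

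Now $\partial_1^sf_\omega=0$ for every $\omega$, whereas $\|\partial_1^s\bar f\|\asymp\ell^{b-s}$. Le Cam's two-point argument gives a risk of at least

$$c\,\ell^{2(b-s)},\qquad\text{where }\ \ell\asymp n^{-2\beta/\{t(b-\kappa)\}}.$$

By the first inequality in (14), $2\beta/\{t(b-\kappa)\}<1/(2b+1)$. This risk therefore exceeds $r_{n,s}^2$ by a positive power of $n$. ∎

### S.7 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $R^2$ be the maximal risk, and take $X$ uniform. Fix $v$ and an integer $q\asymp n^{1/(2\beta_v+p_v)}$. For $a\in\{q+1,\dots,2q\}^{p_v}$, put

$$f_a(x)=q^{-\beta_v}\cos\Big(2\pi\sum_{i\le p_v}a_ix_i\Big).$$

These functions belong to the class. Indeed, the components below $v$ can form partial sums of $\sum_ia_ix_i/(2qp_v)$, and $v$ can complete the sum and apply the cosine. The arrays $e_a=\nabla^sf_a/\|\nabla^sf_a\|$ are orthonormal, and $\|\nabla^sf_a\|\asymp q^{s-\beta_v}$.

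Under $f^*=0$, the responses are independent signs times $B$. Bessel's inequality gives

$$B^2\sum_a\sum_i\mathbb E\langle W_i,e_a\rangle^2\le R^2.$$

Hence some $a$ has $\sum_i\mathbb E\langle W_i,e_a\rangle^2\le R^2q^{-p_v}/B^2$. The law of the $W_i$ does not depend on $f^*$. Under $f^*=f_a$, the Cauchy–Schwarz inequality therefore gives

$$|\mathbb E\langle\tilde G,e_a\rangle|\le\sqrt n\,q^{-\beta_v-p_v/2}R/B\lesssim R.$$

Since $\|\nabla^sf_a\|\le R+|\mathbb E\langle\tilde G,e_a\rangle|$, we conclude that $R\gtrsim q^{s-\beta_v}$. ∎

*Proof of Proposition 2.* Let $\ell^b=r_{n,0}$. The class contains $0$ and $\ell^b\sin(x_1/\ell)$. Both lie within $r_{n,0}$ of $F=0$, and their derivatives of order $s$ are at distance of order $\ell^{b-s}$. This proves the bound.

For the comparison, note that $t_v^*/\beta_v\le\gamma$, with equality only if $t_v/\beta_v=\gamma$. Hence

$$\frac{\beta_v-s}{2\beta_v+t_v^*}=\frac{1-s/\beta_v}{2+t_v^*/\beta_v}\ge\frac{1-s/b}{2+\gamma}.$$

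Equality holds exactly when $\beta_v=b$ and $t_v/\beta_v=\gamma$. ∎
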